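\documentclass[prx,nofootinbib,onecolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}

\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\gauge}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact cost of overparametrization in learning non-Markovian behavior:\\
Learning coefficient and the collapse of belief geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}


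\begin{abstract}
A model with more memory than its data require has a singular Fisher information matrix,
and the information rate no longer tells how fast it learns. We find the law that takes its place.
A Bayesian learner puts a uniform prior on all edge-emitting hidden Markov models with $k$ states
and $m$ symbols, and watches one trajectory of length $L$. For almost every source with $r<k$ states,
we prove that its cumulative excess log-loss is
$\tfrac12(m-1)\,k\,r\ln L-\ln\ln L+O(1)$.
The cost is linear in $k$, although the number of parameters is quadratic.
This is one case of a closed formula for the learning coefficient and its multiplicity at every
interior point of parameter space. The formula depends on the point only through the dimensions of its
history and future spaces, and it holds equally for classical, quantum and post-quantum memory.
No mixing condition is imposed on the candidate models.
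The $\ln\ln L$ term has a structural consequence: the posterior concentrates near models that carry the
minimal belief geometry of the source, although perfect prediction does not require this.
Sources with a forbidden word obey a different law, with more than twice the cost per surplus state.
For the Even process and large $k$, the coefficient of $\ln L$ is exactly $4k-5/2$.
\end{abstract}

\maketitle

A listener who cannot tell which parts of a conversation will matter later does well to remember too much of it.
Machines that learn from sequences are built in the same spirit. Nobody knows in advance how many latent states
a language or a physical signal needs, so the model is given many more than seem necessary,
and the data are left to sort out what to do with them.

How much does this surplus memory slow learning down? And what becomes of it once the process has been learned?

For identifiable models, the pace of learning is set by the Fisher information
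rate~\cite{Radaelli}, which Ref.~\cite{Riechers} expressed in closed form through the dynamic among belief states.
The same work points out that overparametrized models are the ones used in practice, that their
information matrix is singular, and that the ordinary Cram\'er--Rao bound does not apply to them.
Here we answer both questions for Bayesian learning with such models.
The answer is again a closed formula, and it is again read from the belief states.
It cannot be recovered by counting the nonzero modes of the information matrix.

Throughout, the source is a stationary ergodic process $P$ on a finite alphabet $\mathcal X$ of size $m\ge2$.
We write $P(w)$ for the probability of a word $w$, and $\Ex$ for expectation under $P$.
The learner sees a single sequence $X_{1:L}$. Logarithms are natural.

\section{Introduction to the learning coefficient}

Suppose that each candidate model $T$ assigns probability $P_T(w)$ to the word $w$. A learner with prior
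density $\varphi$ predicts with the mixture $Q(w)=\int P_T(w)\varphi(T)\,dT$. Its cumulative excess log-loss,
relative to an observer who knows the source, is
\begin{align}
 D_L \coloneqq \sum_{t=1}^L \Ex\ln\frac{P(X_t|X_{1:t-1})}{Q(X_t|X_{1:t-1})}
 =\Ex\ln\frac{P(X_{1:L})}{Q(X_{1:L})}~.
\end{align}
This is also the redundancy of the Bayes code, and the expected Bayesian free energy in excess of the block entropy.

In a regular model, $D_L$ grows as $\ln L$ times half the number of parameters, and the determinant of the
information rate enters the constant term~\cite{ClarkeBarron,Atteson}.
For singular models trained on independent samples, Watanabe's theory~\cite{Watanabe} gives instead
\begin{align}
 D_L=\lambda\ln L-\kappa\ln\ln L+O(1)~.
 \label{eq:law}
\end{align}
The number $\lambda$ is the \emph{learning coefficient}, or real log canonical threshold, and $\kappa+1$ is its
\emph{multiplicity}. Averaged over a logarithmic time scale, the excess loss on the $L$th symbol is $\lambda/L$.
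The general theory does not supply the value of $\lambda$. It has been found for particular families, notably
reduced-rank regression~\cite{AoyagiWatanabe,Treisman} and deep linear networks~\cite{Aoyagi,LehalleurRimanyi}.

Much less is known for hidden Markov models (HMMs). Ref.~\cite{YamazakiWatanabe} bounded $\lambda$ from above for
redundant state-emitting HMMs trained on independent sequences. For a single trajectory, the worst-case
redundancy has order $k^2\ln L$ for $k$ states~\cite{HanJiangWu}, the marginal likelihood is known to select the
number of states under regularity conditions~\cite{ChenFuhKao}, and its Laplace expansion is available when the
information rate is nonsingular~\cite{FuhPang}. A single trajectory also brings an obstacle, stressed in
Ref.~\cite{GassiatRousseau}: an overparametrized class contains arbitrarily slowly mixing models
arbitrarily close to perfect ones.

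We prove Eq.~\eqref{eq:law} for a single trajectory and compute both $\lambda$ and $\kappa$ for the
edge-emitting (Mealy) models of Ref.~\cite{Riechers} and their quantum counterparts.
To our knowledge, these coefficients have not been determined before.
The proof does not use resolution of singularities.

\section{Preview of the results}

It costs nothing to treat all kinds of finite-dimensional memory at once.

\begin{Def}
A \emph{memory} of dimension $k$ is a closed convex cone $K\subset\mathbb R^k$ of row vectors, with nonempty
interior, together with a column vector $\one$ such that $\eta\one>0$ for all nonzero $\eta\in K$.
Its \emph{states} form the compact set $\Delta=\{\eta\in K:\eta\one=1\}$.
A \emph{model} is a tuple $T=(T^x)_{x\in\mathcal X}$ of $k\times k$ matrices with $KT^x\subset K$, whose sum
$\bar T=\sum_xT^x$ satisfies $\bar T\one=\one$.
\end{Def}

The tuples with $\bar T\one=\one$ form an affine space $\Aff$ of dimension $mk^2-k$.
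Volumes and interiors of sets of models refer to $\Aff$. A \emph{model class} is a compact set $\Theta$ of models.
In the \emph{classical class}, $K$ is the nonnegative orthant, $\one$ is the vector of ones, and $\Theta$ consists
of all $k$-state Mealy HMMs. In the \emph{quantum class}, $K$ is the cone of positive semidefinite $N\times N$
matrices, $k=N^2$, $\one$ is the trace, and $\Theta$ consists of all quantum instruments with $m$ outcomes.
Other cones give post-quantum models~\cite{RiechersElliott}.

For $w=x_1\cdots x_n$, put $T^w=T^{x_1}\cdots T^{x_n}$ and $P_T(w)=\mu_TT^w\one$.
The initial state $\mu_T\in\Delta$ may be a stationary state of $T$, or any other measurable function of $T$.
We assume that the prior density $\varphi$ on $\Theta$ is bounded, and that it is bounded away from zero on compact
subsets of the interior of $\Theta$. The uniform prior qualifies. So do Dirichlet priors with parameters at least one.

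\begin{Def}
A \emph{presentation} of $P$ is a pair $(\nu,T)\in\Delta\times\Theta$ with $\nu\bar T=\nu$ and
$\nu T^w\one=P(w)$ for all $w$. It is \emph{interior} if $T$ lies in the interior of $\Theta$.
Its \emph{history space} and \emph{future space}~\cite{Upper,RiechersElliott} are
\begin{align}
 \Hs=\spn\{\nu T^w\}_w~,\qquad \Fs=\spn\{T^w\one\}_w~,
\end{align}
with dimensions $p$ and $q$. The \emph{rank} $r$ of $P$ is the rank of its Hankel matrix $[P(yz)]_{y,z}$,
indexed by all words.
\end{Def}

In the classical class, a presentation is interior when all entries of all $T^x$ are positive.
The history space is the span of the belief states. Let $\Ns$ be the space of row vectors annihilating $\Fs$.
Both $\Hs$ and $\Ns$ are invariant under every $T^x$. The Hankel matrix records the pairing of $\Hs$ with $\Fs$, so
\begin{align}
 \dim(\Hs\cap\Ns)=p-r~,\qquad \dim(\Hs+\Ns)=p+u~,\qquad u\coloneqq k+r-p-q\ge0~.
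 \label{eq:dims}
\end{align}
Thus $u$ counts the directions of memory that no history reaches and no future detects.
To each presentation we attach the pair
\begin{align}
 \lambda=\frac{m-1}{2}\,\bigl[\,pq+u\min(p,q)\,\bigr]~,\qquad
 \kappa=\begin{cases}1&\text{if }p=q\text{ and }u>0,\\0&\text{otherwise.}\end{cases}
 \label{eq:pair}
\end{align}
The \emph{dominant} pair of a set of presentations is the one with the smallest $\lambda$ and,
subject to that, the largest $\kappa$.

\begin{Thm}\label{thm:main}
Suppose that $P$ has a presentation in $\Theta$, and let $(\lambda,\kappa)$ be the dominant pair of all its
presentations. Then $D_L\ge\lambda\ln L-\kappa\ln\ln L-O(1)$.
If an interior presentation has this pair, then Eq.~\eqref{eq:law} holds, and moreover
\begin{align}
 \Ex\,\Bigl|\ln\frac{P(X_{1:L})}{Q(X_{1:L})}-\lambda\ln L+\kappa\ln\ln L\Bigr|=O(1)~.
\end{align}
\end{Thm}

We may take $\Theta$ to be a small ball around any interior presentation. Since $p$ and $q$ cannot drop under a small
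perturbation, the center is dominant. Hence Eq.~\eqref{eq:pair} gives the local learning coefficient~\cite{Lau}
and its multiplicity at \emph{every} interior point, however degenerate.

With $j=\min(p,q)$, the bracket in Eq.~\eqref{eq:pair} equals $j(k+r-j)$. This increases over the possible
range $r\le j\le(k+r)/2$. Therefore $\lambda\ge\frac12(m-1)kr$ always, with equality exactly when $j=r$,
and a presentation with $p=q=r$ is automatically dominant. This leads to the central formula.

\begin{Cor}\label{cor:main}
(a) Let $P$ have rank $r$ and be generated by an $r$-state HMM with positive entries, as is the case for almost
every $r$-state HMM. For the classical class with any $k>r$, and for the quantum class with any $N\ge r$ such that
$k=N^2>r$,
\begin{align}
 D_L=\tfrac12(m-1)\,k\,r\,\ln L-\ln\ln L+O(1)~.
 \label{eq:central}
\end{align}
For the classical class with $k=r$, the same holds without the $\ln\ln L$ term.

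(b) Let $P$ have rank $r$ and an interior presentation in some class of any dimension. Then
$D_L=\frac12(m-1)kr\ln L+O(\ln\ln L)$ for the classical class with every sufficiently large $k$.
\end{Cor}

So overparametrization multiplies the cost of learning by $k/r$. Counting parameters would suggest a factor of
order $(k/r)^2$. Counting the nonzero modes of the Fisher information at a dominant presentation would suggest
no increase at all, as we will see in Sec.~\ref{sec:crossing}.

Let $\mathcal M\subset\Theta$ be the set of models that present $P$ with $p=q=r$. For these presentations
$\Hs\cap\Ns=0$. Their belief states are therefore an exact linear copy of the distributions $P(\,\cdot\,|w)$ over
futures, with no extra dimensions. Perfect models need not be like this. A shift register that stores its recent
outputs can generate a fair coin perfectly, while keeping track of a great deal that is useless.
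Nevertheless, the learner finds $\mathcal M$.

\begin{Thm}\label{thm:collapse}
Suppose that $P$ has an interior presentation with $p=q=r<k$, as it does in Cor.~\ref{cor:main}(a).
For every $\delta>0$, the posterior probability of $\{T:\operatorname{dist}(T,\mathcal M)\ge\delta\}$ given
$X_{1:L}$ is $O(1/\ln L)$ in $P$-probability.
\end{Thm}

Many standard examples, including the Golden Mean and Even processes, forbid some word and so have no interior
presentation. They follow a different law.

\begin{Thm}\label{thm:forbidden}
Let $s<\infty$ be the least number of states of an HMM presenting $P$, and let $S$ be such an HMM, with $E$ nonzero
entries $S^x_{ij}$. Take the classical class with $k\ge s$, stationary initial states, and a prior density bounded
above and away from zero.

(a) $D_L\le\bigl[msk-\frac12(E+s)\bigr]\ln L+O(1)$.

(b) If some word of length $\ell_0$ has probability zero and $k\ge s+\ell_0ms(s+1)$, then
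$D_L\ge[ms(k-s)-o(1)]\ln L$.

(c) If, in addition, there are words $y_1,\dots,y_s$ and $z_1,\dots,z_s$ with $P(y_iz_j)>0$ exactly when $i=j$, then
\begin{align}
 D_L=\bigl[msk-\tfrac12(E+s)+o(1)\bigr]\ln L~.
\end{align}
\end{Thm}

One forbidden word thus raises the asymptotic cost per surplus state from $\frac12(m-1)r$ to $ms$.
Together with Thm.~\ref{thm:main}, part (a) also shows that the cost grows linearly in $k$ for every ergodic finite HMM.

Sec.~\ref{sec:beliefs} uses belief states to reduce the lower bound on $D_L$ to a volume, without any mixing assumption.
Sec.~\ref{sec:volume} estimates that volume, and Sec.~\ref{sec:crossing} gives the matching upper bound.
Sec.~\ref{sec:collapse} completes the proofs of Thms.~\ref{thm:main} and~\ref{thm:collapse}, and
Sec.~\ref{sec:forbidden} proves Thm.~\ref{thm:forbidden}. Examples follow in Sec.~\ref{sec:examples}.
App.~\ref{app:smooth} contains a standard smoothness estimate, and App.~\ref{app:interior} builds the presentations
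needed for Cor.~\ref{cor:main}.

Below, $c>0$ and the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the source, the class, the
prior and the neighborhood under discussion. They never depend on $L$, on the small parameter $\eps$,
or on the variable model $T$.

\section{Belief states and word frequencies}
\label{sec:beliefs}

We use three standard facts about linear representations~\cite{BerstelReutenauer,Upper}.
First, passing to the quotient $\Hs/(\Hs\cap\Ns)$ gives a \emph{reduced representation}
$P(w)=\pi\tilde T^w\one$ of dimension $r$. In it, the rows $\pi\tilde T^w$ span, and so do the columns $\tilde T^w\one$.
Second, two representations of dimension at most $k$ agree on all words if they agree on words of length
less than $2k$. Third, there are a prefix-closed set $U$ and a suffix-closed set $V$, each of $r$ words, such that
$H=[P(yz)]_{y\in U,z\in V}$ is invertible.

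Fix an integer $\ell\ge2k$. Define the \emph{defect}
\begin{align}
 d(\nu,T)=\max\Bigl\{\|\nu\bar T-\nu\|,\ \max_{|w|\le\ell}|\nu T^w\one-P(w)|\Bigr\}~,\qquad
 d(T)=\min_{\nu\in\Delta}d(\nu,T)~.
\end{align}
By the second fact, $d(\nu,T)=0$ exactly when $(\nu,T)$ is a presentation.
For $L\ge2\ell$, put $n=L-\ell$. Let $\hat P(w)$ be the fraction of times $t=0,\dots,n-1$ at which
$X_{t+1:t+|w|}=w$, and set
\begin{align}
 \psi=\sqrt L\,\max_{|w|\le\ell}|\hat P(w)-P(w)|~.
\end{align}

\begin{Lem}\label{lem:test}
We have $\Ex\psi=O(1)$. If instead the data are drawn from $P_T$, then
$\Ex_Te^{-\psi}\lesssim e^{-\sqrt L\,d(T)}$, uniformly over $\Theta$.
\end{Lem}

\begin{proof}
In the reduced representation, let $W=\sum_x\tilde T^x-\one\pi$. For $t\ge1$, the covariance between an occurrence of
$y$ and an occurrence of $z$ after a gap of $t$ symbols is $\pi\tilde T^yW^t\tilde T^z\one$.
These covariances are bounded, and by ergodicity their Ces\`aro means tend to zero. Since the rows and columns
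span, the same is true of $W^t$. Hence $I-W$ is invertible and the partial sums of $\sum_tW^t$ are bounded.
It follows that $\hat P(w)$ has variance $O(1/L)$, which gives the first claim.

Under $P_T$, consider the belief states $\eta_t=\mu_TT^{X_{1:t}}/P_T(X_{1:t})\in\Delta$ and their time average
\begin{align}
 \hat\nu=\frac1n\sum_{t=0}^{n-1}\eta_t\in\Delta~.
\end{align}
Given $X_{1:t}$, the mean of $\eta_{t+1}$ is $\eta_t\bar T$, and the probability that $w$ comes next is
$\eta_tT^w\one$. Thus
$n(\hat\nu-\hat\nu\bar T)=\eta_0-\eta_n+\sum_{t<n}(\eta_{t+1}-\eta_t\bar T)$
is a bounded term plus a martingale with bounded increments. Likewise, after splitting the times by their residue
modulo $\ell$, the quantity $n[\hat P(w)-\hat\nu T^w\one]$ is a sum of $\ell$ such martingales.
By the Azuma--Hoeffding inequality,
\begin{align}
 \Xi\coloneqq\sqrt L\max\Bigl\{\|\hat\nu\bar T-\hat\nu\|,\ \max_{|w|\le\ell}|\hat\nu T^w\one-\hat P(w)|\Bigr\}
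 \quad\text{satisfies}\quad P_T(\Xi>v)\lesssim e^{-cv^2}
 \label{eq:azuma}
\end{align}
for all $v\ge0$. Finally, $\sqrt L\,d(T)\le\sqrt L\,d(\hat\nu,T)\le\psi+\Xi$, so
$\Ex_Te^{-\psi}\le e^{-\sqrt L\,d(T)}\,\Ex_Te^{\Xi}\lesssim e^{-\sqrt L\,d(T)}$.
\end{proof}

For a slowly mixing model, $\hat\nu$ may be far from the stationary state. The minimum over $\nu$ in the defect allows
for this. We show next that the extra freedom does not change the order of the relevant volume.

\section{Volume of the nearly perfect models}
\label{sec:volume}

Put $h=k-r$ and $a=(m-1)r$. After a change of basis, the $h$ surplus dimensions will be described by an
$a\times h$ matrix $B$ that writes to them, $h\times h$ matrices $A^x$ that update them, and an $h\times a$ matrix
$C$ that reads from them. The model can be nearly perfect only if every product $BA^wC$ is small.

Finitely many words suffice to test this. Treat the entries of the $A^x$ as indeterminates. By Hilbert's basis
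theorem, the module generated by all $A^w$ over the resulting polynomial ring is finitely generated.
So there is a length $\ell_1$ such that
\begin{align}
 \text{every }A^w\text{ is a combination of }\{A^{w'}:|w'|\le\ell_1\}\text{ with coefficients polynomial in }A~.
 \label{eq:noether}
\end{align}
From now on we take $\ell\ge2k+\ell_1$.

\subsection{Counting invariant ellipsoids}

\begin{Lem}\label{lem:ellipsoid}
Suppose that $B_0A_0^wC_0=0$ for all $w$. Let the rows of all $B_0A_0^w$ span a space of dimension $p'$, let the
columns of all $A_0^wC_0$ span a space of dimension $q'$, and put $u=h-p'-q'$.
In a small neighborhood of $(B_0,A_0,C_0)$, the triples with $\|BA^wC\|\le\eps$ for all $|w|\le\ell_1$ have volume
\begin{align}
 \lesssim\eps^{\,ah+(m-1)[p'q'+u\min(p',q')]}\,\ln^\kappa(1/\eps)~,
\end{align}
where $\kappa=1$ if $p'=q'$ and $u>0$, and $\kappa=0$ otherwise.
\end{Lem}

We attach to each triple an ellipsoid that all the $A^x$ nearly preserve, and sort the triples by its axes.
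Sorting by singular values is also how Ref.~\cite{Treisman} treats a single product of two matrices.
Here the point is that an eccentric ellipsoid constrains $m$ matrices, while the freedom to rotate it pays for only one.

\begin{proof}
Given a triple, form the positive definite matrix
\begin{align}
 \Sigma=\eps^2I+\sum_{|w|\le\ell_1}(BA^w)^\top BA^w~.
\end{align}
Diagonalize it, and round the square roots of its eigenvalues to powers of two. This gives $M=\Lambda\Omega$, with
$\Omega$ orthogonal and $\Lambda=\operatorname{diag}(\rho_1\ge\dots\ge\rho_h)$, such that
$\|Mv\|^2\asymp v^\top\Sigma v$ for all columns $v$. We have $\eps\lesssim\rho_j\lesssim1$, and
\begin{align}
 \|BM^{-1}\|\lesssim1~,\qquad \|MA^xM^{-1}\|\lesssim1~,\qquad \|MC\|\lesssim\eps~.
 \label{eq:three}
\end{align}
The first bound is immediate. The second follows from Eq.~\eqref{eq:noether}, applied to the words $wx$, because $A$
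is bounded. The third is the hypothesis on $BA^wC$.

Near the base point, the matrix obtained by stacking the $BA^w$, $|w|\le\ell_1$, has $p'$ singular values bounded
below. So $\rho_j\asymp1$ for $j\le p'$. Similarly, the matrix obtained by placing the $A^wC$, $|w|\le\ell_1$, side by
side has $q'$ singular values bounded below, while $\|MA^wC\|\lesssim\eps$ by Eq.~\eqref{eq:three}.
Thus $M$ has norm $O(\eps)$ on a subspace of dimension $q'$, and $\rho_j\asymp\eps$ for $j>h-q'$.
Call the remaining $u$ indices \emph{middle}.

Now fix $\Lambda$, and put $\omega=\prod_{i<j}\rho_j/\rho_i$. For a fixed $\Omega$, Eq.~\eqref{eq:three} confines $B$
to volume $O((\det\Lambda)^a)$ and $C$ to volume $O((\eps^h/\det\Lambda)^a)$. It also forces
$|(\Omega A^x\Omega^\top)_{ij}|\lesssim\rho_j/\rho_i$ for $i<j$. The other entries are bounded, so each $A^x$ is confined
to volume $O(\omega)$. The triples compatible with one $\Omega$ therefore have volume $O(\eps^{ah}\omega^m)$.

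On the other hand, each triple is compatible with many $\Omega$. Let $\xi$ be antisymmetric, with
$|\xi_{ij}|\le c\rho_j/\rho_i$ for $i<j$. Replacing $\Omega$ by $e^\xi\Omega$ multiplies $M$ on the left by
$\exp(\Lambda\xi\Lambda^{-1})$, which is bounded and has bounded inverse. So Eq.~\eqref{eq:three} persists, with larger
constants, on a set of orthogonal matrices of Haar measure $\gtrsim\omega$.
By Fubini's theorem, the triples with the given $\Lambda$ have volume $O(\eps^{ah}\omega^{m-1})$.

It remains to sum $\omega^{m-1}$ over $\Lambda$. The non-middle axes have boundedly many possible values, and
\begin{align}
 \omega\asymp\eps^{p'q'}\prod_{j\text{ middle}}\rho_j^{p'}\Bigl(\frac{\eps}{\rho_j}\Bigr)^{q'}
 \prod_{i<j\text{ middle}}\frac{\rho_j}{\rho_i}~.
\end{align}
The last product is at most one. If $p'\ne q'$, the sum over each middle $\rho_j$ is a geometric series.
Its largest term is of order $\eps^{(m-1)\min(p',q')}$, which gives the claim.
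If $p'=q'$, each factor of the first product equals $\eps^{p'}$. The last product then makes the sum over the ratios of
successive middle axes converge, because $m\ge2$. When $u>0$, this leaves $O(\ln(1/\eps))$ choices for the
first middle axis.
\end{proof}

\subsection{Separating the surplus memory}

\begin{Prop}\label{prop:volume}
Let $G\subset\Theta$ be compact, and let $(\lambda,\kappa)$ be the dominant pair of the presentations with $T\in G$.
For all $\eps>0$,
\begin{align}
 \vol\{T\in G:d(T)\le\eps\}\lesssim\eps^{2\lambda}\ln^\kappa(2+1/\eps)~.
\end{align}
If there are no such presentations, $d$ is bounded away from zero on $G$.
\end{Prop}

\begin{proof}
By compactness of $\Delta\times G$, it suffices to fix one presentation $(\nu_0,T_0)$ and prove the bound, with its own
pair and for small $\eps$, for those $T$ that have $d(\nu,T)\le\eps$ with $(\nu,T)$ near $(\nu_0,T_0)$.

\emph{Change of basis.}
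Let $R$ be the $r\times k$ matrix with rows $\nu T^y$, $y\in U$. Let $F$ be the $k\times r$ matrix with columns
$T^z\one$, $z\in V$. Then $RF=H+O(\eps)$ is invertible. The space $\ker F=\{\eta:\eta F=0\}$ has dimension $h$.
Choose a basis of it that depends smoothly on this space, and let $J$ be the $h\times k$ matrix with these rows. Then
\begin{align}
 g=\begin{bmatrix}R\\J\end{bmatrix}\quad\text{has inverse}\quad g^{-1}=\begin{bmatrix}F(RF)^{-1}&J'\end{bmatrix}~,
 \qquad\text{where}\quad J'J=I-F(RF)^{-1}R\eqqcolon\Pi~.
\end{align}
In this basis,
\begin{align}
 gT^xg^{-1}=\begin{bmatrix}RT^xF(RF)^{-1}&B^x\\C^x(RF)^{-1}&A^x\end{bmatrix}~,\qquad
 B^x=RT^xJ'~,\quad C^x=JT^xF~,\quad A^x=JT^xJ'~.
 \label{eq:blocks}
\end{align}
The entries of $RF$ and $RT^xF$ are word probabilities, so they are fixed by $P$ up to $O(\eps)$.

\emph{Redundant rows and columns.}
The $mr$ rows of the $B^x$ are the vectors $\nu T^{yx}J'$ with $y\in U$. Since $RJ'=0$, the $r-1$ rows with $yx\in U$
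vanish. In addition, $\sum_x\nu T^xJ'=(\nu\bar T-\nu)J'=O(\eps)$. This relation involves at least one row not yet
removed. Indeed, $U$ contains the empty word and indexes independent Hankel rows, while stationarity gives
$\sum_xP(x\,\cdot)=P(\cdot)$. So $U$ cannot contain every letter.
Remove one such row, and collect the remaining $a=mr-r$ rows in a matrix $B$.

The columns $JT^{xz}\one$ of the $C^x$ are treated in the same way. The $r-1$ columns with $xz\in V$ vanish, and
$\sum_xJT^x\one=J\one=0$. Since $\sum_xP(\cdot\,x)=P(\cdot)$, the set $V$ cannot contain every letter.
This leaves a matrix $C$ with $a$ columns. Up to $O(\eps)$, all the $B^x$ and $C^x$ are fixed linear functions of
$B$ and $C$.

\emph{The products are small.}
For $w=x_1\cdots x_j$ with $j\le\ell_1$,
\begin{align}
 B^xA^wC^{x'}=R\,T^x\,\Pi\,T^{x_1}\,\Pi\cdots T^{x_j}\,\Pi\,T^{x'}F~.
\end{align}
Expand each $\Pi$. The result is a fixed rational function of the numbers $\nu T^{w'}\one$, $|w'|\le\ell$, whose
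denominator is a power of $\det RF$. This function vanishes at the numbers $P(w')$. To see this, evaluate it on the
reduced representation, where $R$ and $F$ are square and $\Pi=0$. Hence $\|BA^wC\|\lesssim\eps$.
At the base point the products vanish for all $w$.

At the base point, $\Hs$ is the smallest invariant space containing the rows of $R$. By Eq.~\eqref{eq:blocks},
in the new basis it is the direct sum of $\mathbb R^r$ and the row span of all $B_0A_0^w$.
The analogous statement holds for $\Fs$. So Lem.~\ref{lem:ellipsoid} applies with $p'=p-r$ and $q'=q-r$, and with
the same $u$ and $\kappa$ as in Eqs.~\eqref{eq:dims} and~\eqref{eq:pair}. Let $v(\eps)$ denote its bound, with
$v(\eps)=1$ if $h=0$.

\emph{Covering.}
By Eq.~\eqref{eq:blocks}, $T$ lies within $O(\eps)$ of a fixed smooth function of $(R,\ker F,B,A,C)$.
We count the $\eps$-balls needed to cover the possible values of these arguments.
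The vector $R\one$ is fixed up to $O(\eps)$, so $R$ needs $O(\eps^{-r(k-1)})$ balls.
The space $\ker F$ lies in the hyperplane $\{\eta:\eta\one=0\}$. It ranges over a Grassmannian of dimension $h(r-1)$
and needs $O(\eps^{-h(r-1)})$ balls.
For $(B,A,C)$, take a maximal $\eps$-separated set. The balls of radius $\eps/2$ about its points are disjoint,
and $\|BA^wC\|\lesssim\eps$ on them. So there are $O(\eps^{-2ah-mh^2}v(\eps))$ such points.

An $O(\eps)$-ball in $\Aff$ has volume $O(\eps^{mk^2-k})$, and
\begin{align}
 mk^2-k-r(k-1)-h(r-1)-2ah-mh^2=(m-1)r^2~.
\end{align}
The total volume is therefore $O(\eps^{(m-1)r^2}v(\eps))$. The exponent of $\eps$ in this bound is
\begin{align}
 (m-1)\bigl[r^2+rh+p'q'+u\min(p',q')\bigr]=(m-1)\bigl[pq+u\min(p,q)\bigr]=2\lambda~,
\end{align}
where we used $h=p'+q'+u$.
\end{proof}

Write $Q_G=\int_GP_T\,\varphi(T)\,dT$. Combining Lem.~\ref{lem:test} with Prop.~\ref{prop:volume}, we obtain
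\begin{align}
 \Ex\Bigl[e^{-\psi}\frac{Q_G(X_{1:L})}{P(X_{1:L})}\Bigr]
 \le\int_G\Ex_T[e^{-\psi}]\,\varphi(T)\,dT
 \lesssim\int_0^\infty e^{-t}\vol\bigl\{T\in G:d(T)\le t/\sqrt L\bigr\}\,dt
 \lesssim L^{-\lambda}(\ln L)^\kappa~.
 \label{eq:key}
\end{align}
If $G$ contains no presentation, the left side is $O(e^{-c\sqrt L})$.

\section{Crossing families of perfect models}
\label{sec:crossing}

There are two ways to make the $u$ idle directions harmless. A model may never write to them, or it may never read
from them. These two families of perfect models cross, and near the crossing the prediction error is the
\emph{product} of the two couplings. This is the source of the double logarithm.

\begin{Prop}\label{prop:upper}
If $(\nu_0,T_0)$ is an interior presentation with pair $(\lambda,\kappa)$, then
$D_L\le\lambda\ln L-\kappa\ln\ln L+O(1)$.
\end{Prop}

The invariant subspaces in the proof are those of Kalman's decomposition~\cite{Kalman}. The dimension count adapts the
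usual computation of orbit tangent spaces for quiver representations, which Ref.~\cite{LehalleurRimanyi} uses for
linear networks.

\begin{proof}
\emph{Four spaces of perturbations.}
Consider the following spaces of $k\times k$ matrices:
\begin{align}
 \qq_1=\{Y:\Hs Y\subset\Hs\cap\Ns\}~,\quad
 \qq_2=\{Y:(\Hs+\Ns)Y\subset\Ns\}~,\quad
 \qq_3=\{Y:\Hs Y\subset\Ns\}~,\quad
 \qq_0=\qq_1\cap\qq_2~.
\end{align}
Let $\Aff_0$ be the space of tuples with $\sum_xY^x\one=0$, and put $\mathcal Q_i=\Aff_0\cap\qq_i^m$.
Choose a projection $\Pi_0$ that annihilates $\Hs$ and whose range is a complement of $\Hs\cap\Ns$ in $\Ns$.
For $Y\in\qq_3$ we have $Y(I-\Pi_0)\in\qq_1$, $Y\Pi_0\in\qq_2$ and $Y\Pi_0\one=0$. Hence $\qq_1+\qq_2=\qq_3$ and
$\mathcal Q_1+\mathcal Q_2=\mathcal Q_3$. By Eq.~\eqref{eq:dims},
\begin{align}
 \codim\qq_1=pq+pu~,\quad\codim\qq_2=pq+qu~,\quad\codim\qq_3=pq~,\quad\codim\qq_0=pq+pu+qu~.
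 \label{eq:codims}
\end{align}

\emph{Changes of basis.}
Let $\gauge=\{\xi:\xi\one=0\}$, and define $\partial\xi=(T_0^x\xi-\xi T_0^x)_x\in\Aff_0$. We claim that, for
$\xi\in\gauge$ and each $i$,
\begin{align}
 \partial\xi\in\mathcal Q_i\quad\Longleftrightarrow\quad\xi\in\qq_i~.
 \label{eq:rigid}
\end{align}
For $i=1,2,3$, write $\qq_i=\{Y:\mathcal UY\subset\mathcal V\}$. The spaces $\mathcal U$ and $\mathcal V$ are invariant,
which gives the implication from right to left. Conversely, if $\partial\xi\in\mathcal Q_i$, induction on $|w|$ gives
\begin{align}
 \eta T_0^w\xi\equiv\eta\,\xi T_0^w\pmod{\mathcal V}\qquad\text{for all }\eta\in\mathcal U~.
\end{align}
For $i=2,3$ we have $\mathcal V=\Ns$. Multiplying by $\one$ gives $\eta\xi T_0^w\one=0$ for all $w$, that is,
$\eta\xi\in\Ns$. For $i=1$, App.~\ref{app:smooth} shows that $\bar T_0^t\to\one\nu_0$. So
$\nu_0\xi\equiv\nu_0\xi\bar T_0^t\to0$, and $\nu_0\xi\in\mathcal V$. Then $\nu_0T_0^w\xi\in\mathcal V$ for all $w$, as
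required. The case $i=0$ follows from the cases $i=1,2$.

Put $\mathcal T_i=\partial\gauge+\mathcal Q_i$ and $e_i=\dim(\qq_i\one)$. Then $\dim\mathcal Q_i=m\dim\qq_i-e_i$ and
$\dim(\gauge\cap\qq_i)=\dim\qq_i-e_i$, while $\dim\gauge=k^2-k$. By Eq.~\eqref{eq:rigid},
$\dim\mathcal T_i=(m-1)\dim\qq_i+k^2-k$. In other words, inside $\Aff_0$,
\begin{align}
 \codim\mathcal T_i=(m-1)\codim\qq_i~.
\end{align}
Since $\mathcal T_1+\mathcal T_2=\mathcal T_3$ and $\mathcal T_0\subset\mathcal T_1\cap\mathcal T_2$,
Eq.~\eqref{eq:codims} forces $\mathcal T_1\cap\mathcal T_2=\mathcal T_0$. We can therefore split
$\Aff_0=\mathcal T_0\oplus\mathcal Y_1\oplus\mathcal Y_2\oplus\mathcal Z$, with $\mathcal Y_i\subset\mathcal Q_i$ and
\begin{align}
 \dim\mathcal Y_1=(m-1)qu~,\qquad\dim\mathcal Y_2=(m-1)pu~,\qquad\dim\mathcal Z=(m-1)pq~.
 \label{eq:split}
\end{align}

\emph{Coordinates.}
Write each $t\in\mathcal T_0$ as $\partial\xi+Y_0$, with $\xi\in\gauge$ and $Y_0\in\mathcal Q_0$ depending linearly
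on $t$. The map
\begin{align}
 (t,Y_1,Y_2,Z)\longmapsto T=e^{-\xi}\,(T_0+Y_0+Y_1+Y_2+Z)\,e^{\xi}\in\Aff
\end{align}
has the identity as its derivative at zero. It gives smooth coordinates on a small box around $T_0$.

By App.~\ref{app:smooth}, each $T$ in this box has a unique stationary state $\pi_T$, with $\bar T^n\to\one\pi_T$.
Let $P_T^\circ(w)=\pi_TT^w\one$. We claim that $P_T^\circ=P$ if $Z=0$ and one of $Y_1,Y_2$ vanishes.
In that case $T'=e^\xi Te^{-\xi}$ differs from $T_0$ by an element of $\mathcal Q_i$, with $i=1$ or $2$.
For these $i$ we have $\mathcal V\subset\mathcal U$, $\nu_0\in\mathcal U$ and $\mathcal V\one=0$.
Hence $\nu_0T'^w\equiv\nu_0T_0^w$ modulo $\mathcal V$, and $\nu_0e^\xi T^w\one=P(w)$ for every $w$.
Summing over prefixes gives $\nu_0e^\xi\bar T^nT^w\one=P(w)$. Letting $n\to\infty$ proves the claim.

App.~\ref{app:smooth} also shows that $P_T^\circ(x|w)\ge c$, and that the first two derivatives of $P_T^\circ(x|w)$
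with respect to $T$ are bounded uniformly in $w$. Together with the claim, Taylor's theorem yields
\begin{align}
 |P_T^\circ(x|w)-P(x|w)|\lesssim\|Z\|+\|Y_1\|\,\|Y_2\|\qquad\text{for all }x\text{ and }w~.
 \label{eq:product}
\end{align}

\emph{Conclusion.}
Put $\eps=L^{-1/2}$, and let $\mathcal G$ be the part of the box where $\|Z\|\le\eps$ and $\|Y_1\|\|Y_2\|\le\eps$.
The second condition leaves a volume of order at least $\eps^{\min(\dim\mathcal Y_1,\dim\mathcal Y_2)}$.
When the two dimensions are equal and positive, each of order $\ln(1/\eps)$ dyadic ranges of $\|Y_1\|$ contributes that
much. By Eq.~\eqref{eq:split}, $\mathcal G$ has prior mass $\varphi(\mathcal G)\gtrsim L^{-\lambda}(\ln L)^\kappa$.

For $T\in\mathcal G$, bound the relative entropy of each next-symbol distribution by its $\chi^2$ divergence.
Eq.~\eqref{eq:product} gives $\Ex\ln(P/P_T^\circ)\lesssim L\eps^2=1$, where both probabilities are evaluated at $X_{1:L}$.
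Also $P_T\ge cP_T^\circ$, by App.~\ref{app:smooth}. We finish with the standard step~\cite{Barron} of restricting the
mixture to $\mathcal G$ and applying Jensen's inequality:
\begin{align}
 D_L\le-\ln\varphi(\mathcal G)+\sup_{T\in\mathcal G}\Ex\ln\frac{P(X_{1:L})}{P_T(X_{1:L})}~.
 \label{eq:barron}
\end{align}
The right side is at most $\lambda\ln L-\kappa\ln\ln L+O(1)$.
\end{proof}

Eq.~\eqref{eq:product} shows that only $Z$ affects predictions to first order. The Fisher information matrix of
$P_T^\circ$ at $T_0$ therefore has rank at most $(m-1)pq$, at every length. The remaining term
$\frac12(m-1)u\min(p,q)$ of $\lambda$ is invisible to it. When $p=q=r$, this term is the whole cost of
overparametrization.

\section{The learning law and the collapse of belief geometry}
\label{sec:collapse}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $a_L=\lambda\ln L-\kappa\ln\ln L$ and $\zeta=\ln[P(X_{1:L})/Q(X_{1:L})]-a_L$.
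With $G=\Theta$, Eq.~\eqref{eq:key} says that $\Ex e^{-\zeta-\psi}=O(1)$. The negative part of $\zeta$ satisfies
$\zeta_-\le e^{-\zeta-\psi}+\psi$. So $\Ex\zeta_-=O(1)$ by Lem.~\ref{lem:test}, which proves the lower bound.
If the dominant pair belongs to an interior presentation, Prop.~\ref{prop:upper} bounds $\Ex\zeta$ from above.
Then $\Ex|\zeta|=\Ex\zeta+2\,\Ex\zeta_-=O(1)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:collapse}]
Here $\lambda=\frac12(m-1)kr$ and $\kappa=1$. The set $G=\{T\in\Theta:\operatorname{dist}(T,\mathcal M)\ge\delta\}$ is
compact. A presentation in $G$ has either $\min(p,q)>r$, and then a larger coefficient, or $\min(p,q)=r$ and $p\ne q$,
and then no logarithmic factor. So the left side of Eq.~\eqref{eq:key} is $O(L^{-\lambda})$.
The posterior probability of $G$ is
\begin{align}
 \frac{Q_G}{Q}=e^{\zeta+\psi}\cdot e^{a_L}e^{-\psi}\frac{Q_G}{P}~.
\end{align}
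The first factor is bounded in probability, by Thm.~\ref{thm:main} and Lem.~\ref{lem:test}.
The second has expectation $O(e^{a_L}L^{-\lambda})=O(1/\ln L)$.
\end{proof}

No preference for small models was built into the prior. The collapse comes from volume alone. Each dyadic range of
$\|Y_1\|$ between $L^{-1/2}$ and $1$ holds a comparable volume of good models, and in almost all of these ranges both
couplings are small.

\section{Forbidden words}
\label{sec:forbidden}

Nonnegative weights cannot cancel. A classical model can avoid a word only by suppressing every path that spells it.
With many surplus states this takes order $k^2$ small entries, and it is cheaper never to enter those states.

\begin{proof}[Proof of Thm.~\ref{thm:forbidden}(a)]
The support of a stationary state is a union of closed communicating classes. An ergodic process is not a proper
mixture of stationary processes, so each of these classes generates $P$. By minimality, $S$ is irreducible.

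Place $S$ on the first $s$ states, and define a set $\mathcal G$ of models as follows. In the first $s$ rows, the
$msk-E$ entries absent from $S$ are at most $1/L$, and the others are within $L^{-1/2}$ of those of $S$.
In the remaining rows, all entries are at least $1/(2mk)$. Then
$\varphi(\mathcal G)\gtrsim L^{-(msk-E)-(E-s)/2}$.

Uniformly on $\mathcal G$, the stationary state of $T$ tends to that of $S$. The relative entropy from each row of $S$ to
the corresponding row of $T$ is $O(1/L)$, by the $\chi^2$ bound. So the relative entropy between the two laws of labeled
paths of length $L$ is $O(1)$. Forgetting the states can only decrease it. Now apply Eq.~\eqref{eq:barron}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:forbidden}(b)]
Take $\ell\ge2k$ to be at least the length of every word used here and in part (c), and put $\beta=(\ln L)^2/L$.
Let $\mathcal A$ be the event that $\psi\le\ln L$ and $P(X_{1:L})>0$. Then $P(\mathcal A)\to1$, and by data processing
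\begin{align}
 D_L\ge P(\mathcal A)\ln\frac1{Q(\mathcal A)}-\ln2~.
 \label{eq:dp}
\end{align}

For adapted variables $\chi_t\in[0,1]$ with conditional means $\bar\chi_t$, the process
$\exp\sum_t(\bar\chi_t/2-\chi_t)$ is a supermartingale. Hence
$\sum_t\bar\chi_t\le2\sum_t\chi_t+2(\ln L)^2$, except with probability $e^{-(\ln L)^2}$.
Under $P_T$, apply this to each coordinate of $\eta_{t+1}$. Apply it also to the indicators of each forbidden word,
along each residue class modulo $\ell$. No forbidden word occurs on $\mathcal A$. Using also Eq.~\eqref{eq:azuma}, we
find that on $\mathcal A$, outside an event of probability $O(e^{-c(\ln L)^2})$, the state $\nu=\hat\nu$ satisfies
\begin{align}
 d(\nu,T)\lesssim\sqrt\beta~,\qquad(\nu\bar T)_j\lesssim b_j\coloneqq\nu_j+\beta\ \ \text{for all }j~,\qquad
 \nu T^w\one\lesssim\beta\ \ \text{if }P(w)=0,\ |w|\le\ell~.
 \label{eq:good}
\end{align}
Let $\mathcal B$ be the set of models for which some state $\nu$ satisfies Eq.~\eqref{eq:good}. We have shown that
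$Q(\mathcal A)\lesssim\vol\mathcal B+e^{-c(\ln L)^2}$.

As $L\to\infty$, every limit point of such pairs $(\nu,T)$ is a presentation. The support of its stationary state
carries an HMM for $P$, so it has at least $s$ elements. For large $L$, each pair therefore has a set $I$ of $s$ states
with $\nu_i\ge c$. Let $J$ be the complement of $I$, and in this section put $h=|J|=k-s$.
By Eq.~\eqref{eq:good},
\begin{align}
 T^x_{ij}\lesssim b_j\qquad\text{for }i\in I,\ j\in J~.
 \label{eq:enter}
\end{align}

Let $x_1\cdots x_{\ell_0}$ be forbidden. Every sequence $i_0,\dots,i_{\ell_0}$ of states in $J$ satisfies
$b_{i_0}\prod_tT^{x_t}_{i_{t-1}i_t}\lesssim\beta$. Take the geometric mean over all such sequences.
Since all entries are at most one,
\begin{align}
 \Bigl(\prod_x\prod_{i,j\in J}T^x_{ij}\Bigr)^{\ell_0/h^2}
 \le\prod_{t=1}^{\ell_0}\prod_{i,j\in J}(T^{x_t}_{ij})^{1/h^2}
 \lesssim\prod_{j\in J}(\beta/b_j)^{1/h}~.
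\end{align}
Combine this with Eq.~\eqref{eq:enter}, and put $b=\max_{j\in J}b_j$. We have $b_j\ge\beta$ and, by hypothesis,
$h/\ell_0-ms\ge ms^2$. So the product of all entries leading into $J$ obeys
\begin{align}
 \prod_x\prod_{i=1}^k\prod_{j\in J}T^x_{ij}
 \lesssim\prod_{j\in J}b_j^{ms}(\beta/b_j)^{h/\ell_0}
 \le\beta^{msh}(\beta/b)^{ms^2}~.
 \label{eq:prod}
\end{align}

These entries are part of an affine coordinate system on $\Theta$, obtained by omitting from each row one entry that
leads into $I$. In a bounded region, the set where a product of distinct coordinates has modulus at most $\delta$ has
volume at most $\delta^{1-o(1)}$. This is Markov's inequality, since $|t|^{-\gamma}$ is locally integrable for every
$\gamma<1$. There are finitely many choices of $I$. Hence $\vol\mathcal B\le L^{-msh+o(1)}$, and Eq.~\eqref{eq:dp}
gives the result.
\end{proof}

The additional hypothesis in part (c) is a probabilistic form of biseparability for
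automata~\cite{Latteux}. It lets us read the entries among the states of $I$ from word probabilities.

\begin{proof}[Proof of Thm.~\ref{thm:forbidden}(c)]
We keep the notation of part (b). We claim that, after labeling $I$ suitably, for $i,j\in I$,
\begin{align}
 |T^x_{ij}-S^x_{ij}|\lesssim\sqrt b~,\qquad\text{and}\qquad T^x_{ij}\lesssim b\ \ \text{if }S^x_{ij}=0~.
 \label{eq:core}
\end{align}
This is trivial unless $b$ is small, so suppose that it is. Let $\nu_I$ and $T_I$ be the restrictions to $I$, and put
$f(w)=\nu_IT_I^w\one$. By Eq.~\eqref{eq:enter}, the paths of length at most $\ell$ that visit $J$ have total weight
$O(b)$. So $f(w)=P(w)+O(\sqrt b)$ for $|w|\le\ell$, and $f(w)\lesssim\beta$ if $w$ is forbidden.

Let $R$ have rows $\nu_IT_I^{y_i}$ and let $F$ have columns $T_I^{z_j}\one$. These are $s\times s$ matrices with entries
in $[0,1]$. The diagonal entries of $RF$ are bounded below, and the others are $O(\beta)$.
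For each $i$ there is thus a state $\sigma(i)$ with $R_{i,\sigma(i)}F_{\sigma(i),i}\ge c$, and $\sigma$ must be injective.
Label $I$ so that $\sigma(i)=i$. For $i\ne j$, both $R_{ij}F_{jj}$ and $R_{ii}F_{ij}$ are at most $(RF)_{ij}$. So $R$ and
$F$ are diagonal up to $O(\beta)$. Up to the same error,
$f(y_ixz_j)=R_{ii}T^x_{ij}F_{jj}$, $f(y_jz_j)=R_{jj}F_{jj}$ and $f(y_j)=R_{jj}$. Therefore
\begin{align}
 T^x_{ij}=\frac{f(y_ixz_j)\,f(y_j)}{f(y_i)\,f(y_jz_j)}+O(\beta)~.
\end{align}
The same argument, without error terms, expresses $S^x_{ij}$ by this formula with $P$ in place of $f$.
This proves Eq.~\eqref{eq:core}.

In each row of $I$, omit one entry that is present in $S$. Multiply Eq.~\eqref{eq:prod} by $|T^x_{ij}-S^x_{ij}|$ for all
other entries within $I$. Of these, $ms^2-E$ are absent from $S$ and $E-s$ are present. By Eq.~\eqref{eq:core} they
contribute $O(b^\theta)$, where $\theta=ms^2-\frac12(E+s)\le ms^2$. The whole product is thus $O(\beta^{msh+\theta})$,
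and it is still a product of distinct affine coordinates. As before, $D_L\ge[msh+\theta-o(1)]\ln L$.
Since $msh+\theta=msk-\frac12(E+s)$, this matches part (a).
\end{proof}

\section{Examples of increasing complexity}
\label{sec:examples}

Table~\ref{tab:examples} collects the coefficients for several sources, including four of those studied in
Ref.~\cite{Riechers}. For a binary alphabet, half the parameter count would be $k^2-k/2$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Source & Coefficient of $\ln L$ & Proved for\\
\midrule
Biased Coin & $k/2$ & $k\ge1$\\
Markov chain with positive invertible matrix\quad\ & $m(m-1)k/2$ & $k\ge m$\\
Almost every binary two-state HMM & $k$ & $k\ge2$\\
Almost every ternary three-state HMM & $3k$ & $k\ge3$\\
\midrule
Even process & $4k-5/2$ & $k\ge38$\\
Golden Mean process & between $4k-8$ and $4k-5/2$\quad\ & $k\ge26$\\
Simple Nonunifilar Source & between $4k-8$ and $4k-3$ & $k\ge26$\\
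\bottomrule
\end{tabular}
\caption{Cost of learning with the uniform prior on stationary $k$-state HMMs.
In the upper block, $D_L$ also has the term $-\ln\ln L$ whenever $k$ exceeds the rank.
The thresholds on $k$ in the lower block have not been optimized.}
\label{tab:examples}
\end{table}

\subsection{IID}

A two-state model of a coin can be checked by hand. For an interior model, use the basis made of the stationary state
and the vector $[1,-1]$. Then
\begin{align}
 T^0\sim\begin{bmatrix}\alpha&B\\C&A^0\end{bmatrix}~,\qquad
 T^1\sim\begin{bmatrix}1-\alpha&-B\\-C&A^1\end{bmatrix}~,
\end{align}
so that $P^\circ_T(0)=\alpha$ and $P^\circ_T(00)=\alpha^2+BC$. Here $B$ measures how much an observed `0' moves the
belief, and $C$ is the difference between the two states' probabilities of emitting `0'.
The model is perfect when $\alpha$ is the true bias and $BC=0$. Meeting both conditions within $\eps$ leaves a volume
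of order $\eps^2\ln(1/\eps)$. This agrees with $D_L=\ln L-\ln\ln L+O(1)$.
A qubit memory has $k=4$, and learns the same coin at cost $2\ln L-\ln\ln L+O(1)$.

\subsection{Markov}

A Markov chain with a positive invertible transition matrix $M$ has rank $m$. Its usual presentation
$S^x=Me_xe_x^\top$, where $e_x$ is a coordinate column, has zero entries. They can be removed by a change of basis.
Put $g=(1+\delta)I-\frac\delta m\one\one^\top$. For small $\delta>0$, both $gM$ and
$g^{-1}=(I+\frac\delta m\one\one^\top)/(1+\delta)$ are positive. Thus $gS^xg^{-1}$ is an interior presentation, and
Cor.~\ref{cor:main}(a) applies.

\subsection{Infinite Markov order}

Eq.~\eqref{eq:central} makes no reference to Markov order, or to the number of belief states.
A typical binary two-state HMM has infinite Markov order, yet it has the same coefficient as a binary Markov chain.
What matters is the dimension of the space that its belief states span.

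\subsection{Forbidden words}

The Even process has $s=2$ and $E=3$, and forbids `010'. The words $y_1=0$, $y_2=01$, $z_1=0$ and $z_2=10$ meet the
hypothesis of Thm.~\ref{thm:forbidden}(c), which gives $4k-5/2$. For large $k$, it is nearly four times as costly to
learn as a typical two-state process arbitrarily close to it. The Golden Mean process ($E=3$, forbidding `00') and the
Simple Nonunifilar Source ($E=4$, forbidding `11') have the same slope in $k$, by parts (a) and (b).

\section{Conclusion}

Surplus memory has a definite price. For a typical source of rank $r$, each additional dimension of memory adds
$\frac12(m-1)r\ln L$ nats to the cost of Bayesian learning, whether that memory is classical or quantum.
As the data accumulate, the surplus is disconnected from both the past and the future, and the minimal belief geometry
remains. For a source with a forbidden word, the price of a classical state rises to $ms\ln L$.

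These are statements about Bayesian learners with bounded prior densities. A prior that favors small or sparse models
can do better, and we have not computed its coefficient. We have also not treated the subclass of state-emitting HMMs,
or the loss at an individual time step as opposed to its running sum. For finite HMM sources that have full support
but no interior presentation, our results only place the coefficient between $\frac12(m-1)kr$ and $msk$.

Transformers trained on HMM data have been found to represent the belief geometry of the source
linearly~\cite{Shai}. Our theorems do not cover transformers or gradient descent. They do show, in a class of nonlinear
recurrent predictors, that the minimal geometry emerges from overparametrized learning with no explicit pressure toward
it. They also supply exact local learning coefficients for sequence models, against which numerical
estimators~\cite{Lau} can be calibrated.

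\appendix

\section{Smoothness of predictions near an interior model}
\label{app:smooth}

For positive HMMs, the following estimates are well known~\cite{LeGlandMevel,HanMarcus}.
We include the argument for a general cone.

Let $T_0$ be interior to $\Theta$, and let $x\ne x'$. For every small row vector $v$, adding $\one v$ to $T_0^x$ and
subtracting it from $T_0^{x'}$ gives another model. So $\eta T_0^x+v\in K$ for all $\eta\in\Delta$.
It follows that, for all $T$ near $T_0$, every $T^x$ maps $\Delta$ into one compact subset of the interior of $K$.
In particular, all next-symbol probabilities are at least $c$.

Birkhoff's theorem~\cite{Birkhoff} states that a linear map sending $K\setminus\{0\}$ into a subset of the interior
with diameter $\delta<\infty$ in Hilbert's projective metric contracts that metric by the factor $\tanh(\delta/4)$.
On compact subsets of the relative interior of $\Delta$, this metric is bi-Lipschitz equivalent to the Euclidean one.
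Applied to $\bar T$, the theorem gives a unique stationary state $\pi_T$ and $\bar T^n\to\one\pi_T$.
The eigenvalue one is then simple, so $\pi_T$ is smooth in $T$.

Applied to the $T^x$, the theorem shows that any composition of $j$ of the maps
$\phi_x(\eta,T)=\eta T^x/(\eta T^x\one)$ has derivative $O(\tau^j)$ in $\eta$ on such compact subsets, for some fixed
$\tau<1$. Fix a sequence of symbols, and let $\eta_0=\pi_T$ and $\eta_{t+1}=\phi_{x_{t+1}}(\eta_t,T)$.
A first derivative $\eta'_t$ with respect to $T$ satisfies
\begin{align}
 \eta'_{t+1}=\eta'_t\,\partial_\eta\phi_{x_{t+1}}+O(1)~.
\end{align}
Summing the geometric series shows that it is bounded, uniformly in $t$ and in the sequence. The second derivatives then
satisfy a recursion of the same form, and are bounded too. The same therefore holds for the derivatives of
$P_T^\circ(x|w)=\eta_{|w|}T^x\one$.

Finally, $\mu_TT^x-c\,\pi_TT^x\in K$ for small $c>0$, because $\mu_TT^x$ stays in a compact subset of the interior.
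Hence $P_T(w)\ge cP_T^\circ(w)$ for every $w$.

\section{Interior presentations and the proof of Corollary~\ref{cor:main}}
\label{app:interior}

A process with an interior presentation is mixing, because $\bar T^n\to\one\pi_T$. In particular, it is ergodic.

\emph{Part (a).}
Let $(\pi,S)$ be the positive $r$-state presentation. Partition the $k$ states into $r$ nonempty groups.
Let $\Gamma$ be the $k\times r$ matrix that indicates the group of each state, and let the rows of the $r\times k$ matrix
$\Gamma'$ be the uniform distributions on the groups. Then $\Gamma'\Gamma=I$, and the model $T^x=\Gamma S^x\Gamma'$ has
positive entries. With $\nu=\pi\Gamma'$, we have $\nu T^w=\pi S^w\Gamma'$ and $T^w\one=\Gamma S^w\one$.
This is an interior presentation with $p=q=r$, and Thm.~\ref{thm:main} applies.

For the quantum class, build this HMM on $N$ states and use the instrument
$\varrho\mapsto\sum_{i,j}T^x_{ij}\langle i|\varrho|i\rangle\,|j\rangle\langle j|$.
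Its Choi matrices are diagonal and positive definite, so it is interior. It has the same $p$ and $q$.

To see that almost every $r$-state HMM has rank $r$, note that each minor of the Hankel matrix is a rational function
of the entries, regular at every irreducible HMM. The $r$-cycle that emits $0^{r-1}1$ periodically has rank $r$.
So some $r\times r$ minor does not vanish identically.

\emph{Part (b).}
We use the classical construction of an HMM from an invariant polyhedral cone~\cite{Heller,Anderson}.
Start from the interior presentation, and pass to the reduced representation $(\pi,\tilde T)$.
Let $K'$ and $\Delta'$ be the images of $K\cap\Hs$ and $\Delta\cap\Hs$ in $\Hs/(\Hs\cap\Ns)$.
The quotient map is open, so by App.~\ref{app:smooth} the compact set $\bigcup_x\Delta'\tilde T^x$ lies in the interior
of $K'$. For every large $k$, we can therefore choose $v_1,\dots,v_k\in\Delta'$, with repetitions allowed, that generate
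a cone containing this compact set in its interior.

We may then write $v_i\tilde T^x=\sum_jT^x_{ij}v_j$ with all $T^x_{ij}>0$. If $\Gamma$ has rows $v_i$, this reads
$T^x\Gamma=\Gamma\tilde T^x$, with $\Gamma\one=\one$. So $T$ is an interior HMM, and $T^w\one=\Gamma\tilde T^w\one$.
The vector $\pi_T\Gamma$ is normalized and fixed by $\sum_x\tilde T^x$, so it equals $\pi$.
Thus $T$ presents $P$ with $q=r$. Prop.~\ref{prop:upper} gives $D_L\le\frac12(m-1)kr\ln L+O(1)$, and
Thm.~\ref{thm:main} gives $D_L\ge\frac12(m-1)kr\ln L-\ln\ln L-O(1)$. \qed

\end{document}
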